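# Convex Multiclass Boosting under Bounded Label Noise: Margins, Codewords, and Predictor Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of multiclass boosting to label noise is studied. Clean labels are produced, with margin $\theta$, by a combination of weak learners and a set of codewords in $\mathbb R^r$. Each label is then corrupted with probability at most $\eta$. A booster minimizes the population risk of a convex loss over $d$-dimensional combinations of the weak learners and applies an arbitrary, possibly randomized, decision rule. For every codeword set and all sufficiently small $\theta$, we determine the best worst-case error of such boosters, up to a logarithmic factor and constants that depend on the codewords. The error is constant for $d<r$. For $d\ge r$ it is

$$\min\left\{1,\ \eta\,\theta^{-1/\lfloor d/r\rfloor}+\iota\,\eta^2/\theta\right\},$$

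where $\iota=0$ if the decision regions of the codewords are the cells of a hyperplane arrangement, and $\iota=1$ otherwise. Thus dimension improves the exponent only in complete blocks of $r$ coordinates. For the maximum capacity codewords of $M\ge3$ classes, the tolerable noise rate is about $\theta$ for $M-1\le d<2(M-1)$. It jumps to order $\sqrt\theta$ at $d=2(M-1)$ and stays at that order in every larger dimension.

**Keywords:** Boosting, Multiclass Classification, Label Noise, Codewords, Predictor Dimension, Convex Loss.

## 1. Introduction

A multiclass booster learns a vector-valued combination of weak learners by minimizing a risk. Saberian and Vasconcelos (2019) formulated this process so that the predictor dimension $d$ is a design choice, separate from the number $M$ of classes. They showed that margin capacity reaches its maximum at $d=M-1$, where the codewords form a regular simplex and their $\gamma-\phi$ losses are proper. They concluded that larger dimensions usually bring no benefit.

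Margin capacity describes data without label errors, and properness describes predictors that can represent any function. Neither covers the case where the weak learners are limited and some labels are wrong. This is where boosting with convex losses is most fragile (Long and Servedio, 2010). It is therefore natural to ask what codewords and dimension contribute in this case.

In this work, we answer that question for bounded (Massart) noise, for every codeword set and every dimension. Three effects determine the answer.

First, dimensions beyond that of the codewords are useful. If the codewords lie in $\mathbb R^r$, a single convex loss in dimension $kr$ reduces the amplification of small noise rates from $1/\theta$ to $\theta^{-1/k}$.

Second, this gain requires complete blocks. No convex loss in dimension $kr+r-1$ has a better exponent than the best loss in dimension $kr$. Each of $r$ independent class boundaries needs coordinates of its own, however the loss couples them. This direct-sum property is our main technical result. We prove it by associating a linear dynamical system with any robust loss and bounding the order of that system.

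Third, the geometry of the codewords decides whether the gains continue indefinitely. They do if the decision regions are the cells of a hyperplane arrangement. Every other codeword set has an error floor of order $\eta^2/\theta$. This includes the simplex for $M\ge 3$.

The results concern small margins, population risks, and nonnegative convex losses whose sum over the classes is coercive. Constants depend on the codewords, and the bounds match up to a further factor $\log^{2/k}(1/\theta)$. The losses that attain them depend on $\theta$ and $\eta$, and use randomized decision rules.

Section 2 reviews earlier work. Section 3 gives the model and the main theorem. Sections 4 and 5 develop the lower bounds due to dimension and to codewords, and Section 6 constructs the matching losses. Section 7 draws consequences for existing algorithms, and Section 8 concludes. Proofs are in the appendices.

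## 2. Related work

### 2.1. Predictor dimension

For unrestricted predictors, a convex loss calibrated for $M$-ary classification needs dimension $M-1$, and this suffices (Ramaswamy and Agarwal, 2016). Nueve et al. (2024) study what remains possible below this value. Our predictors are confined to the span of the weak learners, which is why larger dimensions matter.

### 2.2. Binary classification with noise

Long and Servedio (2010) showed that random label flips defeat every convex potential booster. Possible responses include correcting the loss for a known flip rate (Natarajan et al., 2013), using non-convex losses (Masnadi-Shirazi and Vasconcelos, 2008), and changing the model class (Mansour et al., 2022). Ben-David et al. (2012) identified the factor $1/\theta$ for scalar convex losses under adversarial noise.

The closest work is that of Diakonikolas et al. (2019). They proved that scalar convex margin losses incur error of order $\min\{1,\eta/\theta\}$ under bounded noise, which corresponds to $r=d=1$ below. They also reached error $\eta+\epsilon$ by solving $\tilde O(1/(\theta\epsilon))$ convex problems in sequence. Each problem uses a leaky loss and removes the confidently classified examples. We borrow this scheme, and its analysis by random thresholds, in Section 6. Later binary algorithms include those of Chen et al. (2020) and Diakonikolas et al. (2021). These works do not determine what one convex risk can achieve with a given number of outputs.

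### 2.3. Multiclass classification

Mukherjee and Schapire (2013) characterized boostability without noise through the existence of a weighted vote with positive margin. Brukhim et al. (2023) boost by shrinking lists of candidate labels, an idea that we also use. Diakonikolas et al. (2025) proved statistical query lower bounds for noisy linear classification with three classes. Like their hard instances, our construction in Section 5 matches moments across labels, although it only needs first moments.

## 3. Boosting with noisy labels

### 3.1. Codewords and margins

A *codeword set* $\mathcal Y=\{y^1,\dots,y^M\}\subset\mathbb R^r$ consists of $M\ge2$ distinct unit vectors whose differences span $\mathbb R^r$. Following Saberian and Vasconcelos (2019), the scores and margins of $z\in\mathbb R^r$ are

$$z^l=\tfrac12\langle y^l,z\rangle,\qquad \mathcal M(y^c,z)=z^c-\max_{l\ne c}z^l .$$

The *region* of class $c$ is $V_c=\{z:\mathcal M(y^c,z)>0\}$. It is a nonempty open convex cone. All logarithms are in base 2.

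**Definition 1** *Classes $i\ne j$ are adjacent if some $e\in\mathbb R^r$ satisfies $e^i=e^j>e^l$ for all other $l$. The set $\{z:z^i=z^j\}$ is then a boundary hyperplane. $\mathcal Y$ is an arrangement code if no boundary hyperplane meets any region. We set $\iota(\mathcal Y)=0$ for arrangement codes and $\iota(\mathcal Y)=1$ otherwise.*

Adjacent pairs are the edges of the convex hull of $\mathcal Y$. A polytope is contained in the cone spanned by the edges at any of its vertices (Ziegler, 1995, Lemma 3.6). Hence the edge directions at $y^c$ span $\mathbb R^r$, and $V_c$ is cut out by the inequalities $z^c>z^j$ for $j$ adjacent to $c$.

**Definition 2** *A $(\mathcal Y,\theta,\eta)$ problem is a random pair $(X,C)$ together with a set $\mathcal H$ of bounded real weak learners, for which there are a classifier $F^*$ and a predictor $f^*\in span(\mathcal H)^r$ such that, for all $x$,*

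$$\|f^*(x)\|\le1,\qquad \mathcal M(y^{F^*(x)},f^*(x))\ge\theta,\qquad P(C\ne F^*(x)\mid X=x)\le\eta .$$

The probability of corruption and the corrupted label may both depend on $x$. The codewords describe the clean classifier and place no restriction on the learner. For the simplex, $r=M-1$, and the definition covers every weighted vote whose winner leads by a fraction $2\theta$ of the total weight.

### 3.2. Convex boosters

**Definition 3** *A convex booster of dimension $d$ consists of convex functions $L_c:\mathbb R^d\to[0,\infty)$, $c=1,\dots,M$, with $\sum_cL_c(u)\to\infty$ as $\|u\|\to\infty$, and a possibly randomized decision rule $\psi:\mathbb R^d\to\{1,\dots,M\}$. Its worst-case error is the supremum of $P(\psi(f(X))\ne C)$ over all $(\mathcal Y,\theta,\eta)$ problems and all solutions $f$ of*

$$\min_{f\in span(\mathcal H)^d}E\,L_C(f(X)). \tag{1}$$

*The infimum of this error over all convex boosters of dimension $d$ is denoted $\mathcal E_{\mathcal Y}(d,\theta,\eta)$.*

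The exponential and logistic $\gamma-\phi$ losses with simplex codewords satisfy this definition. With canonical codewords they are constant along one direction, and they satisfy it once that direction is removed. No smoothness or symmetry is required.

### 3.3. The optimal error

**Theorem 1** *For every codeword set $\mathcal Y\subset\mathbb R^r$ there are $c_1,c_2,\theta_0>0$ such that the following holds for all $0<\theta\le\theta_0$, $0<\eta<1/2$ and $d\ge1$. If $d<r$, then $\mathcal E_{\mathcal Y}(d,\theta,\eta)\ge c_1$. If $d\ge r$ and $k=\lfloor d/r\rfloor$, then*

$$c_1\min\left\{1,\ \frac{\eta}{[\theta\log^2(1/\theta)]^{1/k}}+\iota(\mathcal Y)\frac{\eta^2}{\theta}\right\}\ \le\ \mathcal E_{\mathcal Y}(d,\theta,\eta)\ \le\ c_2\left(\frac{\eta}{\theta^{1/k}}+\iota(\mathcal Y)\frac{\eta^2}{\theta}\right).$$

**Proof** Combine Theorems 2, 3 and 4 below. ■

Fix a target error $0<\tau<c_1$. The *noise tolerance* of dimension $d$ is the supremum of the rates $\eta$ with $\mathcal E_{\mathcal Y}(d,\theta,\eta)\le\tau$, or zero if there are none. Solving the bounds of Theorem 1 for $\eta$ gives the following.

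**Corollary 1** *Let $\mathcal Y$ be the regular simplex with $M\ge3$ vertices, and let $\theta\le\theta_0$. With constants that depend only on $M$ and $\tau$, the noise tolerance is*

- *zero for $d<M-1$,*
- *between $\Omega(\theta)$ and $O(\theta\log^2(1/\theta))$ for $M-1\le d<2(M-1)$,*
- *$\Theta(\sqrt\theta)$ for $d\ge2(M-1)$.*

## 4. Predictor dimension

We say that a loss *forces error* $\epsilon$ if some $(\mathcal Y,\theta,\eta)$ problem, with finitely many points and weak learners, has a solution of (1) on which every decision rule errs with probability at least $\epsilon$. This includes rules chosen with knowledge of the problem.

**Theorem 2** *For every $\mathcal Y$ there are $c_0,\theta_0>0$ such that the following holds for $0<\theta\le\theta_0$ and $0<\eta<1/2$. The loss of any convex booster of dimension $d$ forces error $3/16$ if $d<r$. If $k=\lfloor d/r\rfloor\ge1$, it forces error*

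$$\tfrac38\min\left\{\tfrac12,\ c_0\,\eta\,[\theta\log^2(1/\theta)]^{-1/k}\right\}.$$

**Proof** See Appendix A.3. ■

The proof has two steps.

### 4.1. From losses to linear systems

The optimality conditions of (1) are linear in the data distribution. If no distribution makes a loss fail, convex separation produces an affine vector field on $\mathbb R^d$ along which all conditional risks grow slowly. The clean predictor acts as a control input to this field. The next lemma lists the resulting constraints on its impulse responses.

**Lemma 1** *For every $\mathcal Y$ there is $\rho\in(0,1]$ with the following property. Let $\theta\le\rho/6$, $\eta\le\pi\le1/2$, $K=60\pi/\eta$ and $N=3^{\lfloor\log\log 4K\rfloor+1}$. Suppose that the loss of a convex booster of dimension $d$ does not force error $3\pi/8$. Then there are $t_*>0$, a matrix $A\in\mathbb R^{d\times d}$ and vectors $w_l,v_l\in\mathbb R^d$, $l=1,\dots,r$, such that the functions*

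$$\Phi_{lj}(t)=\langle w_l,e^{tA}v_j\rangle,\qquad m_l(t)=\frac1t\int_t^{2t}|\Phi_{ll}|$$

*satisfy the following for every $l$, with $T=2N^2t_*$ and $x_-=\max(-x,0)$.*

1. *$\int_0^t\big[(\Phi_{ll})_-+\sum_{j\ne l}|\Phi_{lj}|\big]\le3t$ for $t\le T$.*
2. *$m_l(t)\le K\,[m_l(t')+t'/t]$ for $0<t\le t'\le T/2$.*
3. *$m_l(t)\le K$ for $t_*\le t\le T/2$.*
4. *$m_l(t)\ge\rho/(4\theta)$ for some $t\le T/2$.*

*In addition, the $r\times r$ matrix $\Phi(0)$ is nonsingular.*

**Proof** See Appendix A.1. ■

### 4.2. The order of the system

Each diagonal response must fall from about $1/\theta$ to $K$. By property 2, it cannot fall by a factor much larger than $K$ without a long pause. It therefore passes through many well-separated levels, and each level contributes one to the rank of a Hankel matrix. By property 1 the responses barely interact, so these ranks add. The rank of a Hankel matrix is at most the dimension of the state, a classical fact of realization theory (Ho and Kalman, 1966).

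**Lemma 2** *Let $k\ge1$. If functions of the form given in Lemma 1 have properties 1–4, and*

$$\frac{\rho}{4\theta}\ \ge\ 720\,r(k+1)N\,(2^{16}K)^k, \tag{2}$$

*then $d\ge r(k+1)$.*

**Proof** See Appendix A.2. ■

## 5. Codewords

Suppose that the hyperplane between classes 1 and 2 cuts through the region of class 3. Corrupted labels can hide a mass of order $\eta$ of class 3. A fraction $\eta$ of this hidden mass can then be relabeled as class 2, far on the wrong side of the hyperplane. This cancels the evidence from a mass of order $\eta^2/\theta$ of clean examples.

**Theorem 3** *If $\mathcal Y$ is not an arrangement code, there are $c_0,\theta_0>0$ such that, for $0<\theta\le\theta_0$ and $0<\eta<1/2$, the loss of every convex booster, of any dimension, forces error $c_0\min\{1,\eta^2/\theta\}$.*

**Proof** See Appendix B. ■

Table 1 classifies some standard codeword sets. For the simplex, $y^3$ lies on the hyperplane between classes 1 and 2. For a regular polygon, a boundary ray extends backward into another boundary when $M$ is even, and through a codeword when $M$ is odd.

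**Table 1:** Block size and error floor of some codeword sets.

| Codewords | Block size $r$ | Floor $\eta^2/\theta$ |
|---|---|---|
| Regular simplex, $M\ge3$ | $M-1$ | yes |
| Regular polygon, $M$ odd | 2 | yes |
| Regular polygon, $M\ge4$ even | 2 | no |
| All sign vectors of length $n$, normalized | $n$ | no |
| All permutations of $(1,\dots,n)$, centered and normalized | $n-1$ | no |

## 6. Loss functions

We now build losses that match these bounds. Split the predictor into blocks $f_1,\dots,f_k\in\mathbb R^r$ and let $\kappa=\theta^{-1/k}$. Any remaining coordinates receive a quadratic penalty and are otherwise ignored.

### 6.1. Cascades

A *cascade* reads the perturbed blocks $a_t=f_t+\sigma\xi_t$ in order, where the $\xi_t$ are independent standard Gaussian vectors. It maintains a state $S_t$ in a finite set. The state $S_1$ is fixed, and $S_{t+1}$ is a measurable function of $S_t$, $a_t$ and an independent threshold $U_t$, uniform on $(0,1)$. Stage $t$ has a loss $\ell_t(c,S,a)\ge0$ that is convex and Lipschitz in $a$. We use two cascades.

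**The bit cascade** applies to arrangement codes when $\kappa\eta\le1/2$. Let $n_1,\dots,n_p$ be unit normals of the boundary hyperplanes. The region $V_c$ lies on one side $\chi_h(c)\in\{\pm1\}$ of hyperplane $h$. By Section 3.1, these signs determine $c$.

The state is the set of undecided signs, initially all $p$ of them. Stage $t<k$ records the sign of $\langle n_h,a_t\rangle$ for each undecided $h$ with $|\langle n_h,a_t\rangle|\ge U_t$. Stage $k$ records all remaining signs. The output is the class with the recorded signs, or class 1 if there is none. The stage loss is

$$\ell_t(c,S,a)=\sum_{h\in S}\Big[\big(-\chi_h(c)\langle n_h,a\rangle\big)_++\kappa\eta\,\big(1-|\langle n_h,a\rangle|\big)_+\Big]. \tag{3}$$

As a function of $\chi_h(c)\langle n_h,a\rangle$, each term has successive slopes $-1,\ -1+\kappa\eta,\ -\kappa\eta,\ 0$, so it is convex. It is a variant of the reject-option hinge loss of Bartlett and Wegkamp (2008).

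**The list cascade** applies to any codeword set when $6M\eta\le1$. Let $\delta_l(a)=\max_ja^j-a^l$. The state is a list of classes, with

$$S_1=\{1,\dots,M\},\qquad S_{t+1}=\{l\in S_t:\delta_l(a_t)<U_t\}.$$

The output is $\arg\max_ja_k^j$, taken over all classes. Put

$$\omega_t=\max\{\kappa^{1-t},6M\eta\},\qquad\lambda_t=\min\{3\kappa\eta,\ \omega_t/(2M)\},$$

and let $\omega_t(c,S)$ equal $1$ for $c\in S$ and $\omega_t$ otherwise. The stage loss is

$$\ell_t(c,S,a)=\omega_t(c,S)\,\delta_c(a)+\lambda_t\sum_{l\in S}\big(1-\delta_l(a)\big)_+ . \tag{4}$$

To see convexity, substitute $(1-\delta)_+=1-\delta+(\delta-1)_+$. The terms $(\delta_l-1)_+$ are convex, and the remaining coefficient of $\max_ja^j$ is $\omega_t(c,S)-\lambda_t|S|\ge0$.

Discarded labels keep a small positive weight in (4). This keeps control of the examples whose true class was discarded by mistake.

### 6.2. A single convex risk

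The states depend on earlier blocks, so the sum of the expected stage losses is not convex. The next lemma replaces it by one convex loss that preserves the two optimality conditions we need.

**Lemma 3** *For every cascade and $\zeta>0$ there are $\sigma,\Delta>0$ and a nonnegative, smooth, strongly convex loss on $\mathbb R^{kr}$, with bounded Hessian, that have the following property. On any problem, let $f\in span(\mathcal H)^{kr}$ have risk within $\Delta$ of the infimum. Then, for every $t$,*

$$E\langle\nabla\ell_t(C,S_t,a_t),\,a_t\rangle\le\zeta,\qquad E\langle\nabla\ell_t(C,S_t,a_t),\,f^*(X)\rangle\ge-\zeta. \tag{5}$$

**Proof** See Appendix C.1. ■

The first condition makes the decisions of each stage reliable. The second shrinks the influence of noise on the next stage by the factor $\kappa$, until any floor is reached.

**Theorem 4** *Let $0<\theta\le1$, $0<\eta<1/2$ and $k=\lfloor d/r\rfloor\ge1$. There are $\Delta>0$ and a convex booster of dimension $d$ such that, on every $(\mathcal Y,\theta,\eta)$ problem, every predictor in $span(\mathcal H)^d$ with risk within $\Delta$ of the infimum has error at most*

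$$7M\eta\,\theta^{-1/k}+36M\eta^2/\theta .$$

*For an arrangement code with $p$ boundary hyperplanes, this bound can be replaced by $5p\,\eta\,\theta^{-1/k}$.*

**Proof** See Appendix C.2. ■

## 7. Comparison to previous learning algorithms

MCBoost with a convex $\gamma-\phi$ loss uses $d=M-1$, while multiclass LogitBoost and AdaBoost.MM use $M$ scores. For $M\ge3$, both dimensions are below $2(M-1)$. By Corollary 1, the minimizers of their losses over $span(\mathcal H)^d$ tolerate noise of order at most $\theta\log^2(1/\theta)$ in the worst case. No other convex loss or decision rule in those dimensions improves this bound. Doubling the dimension of MCBoost allows the best order of tolerance available to any convex booster.

The losses of Theorem 4 are not $\gamma-\phi$ losses, but the coordinate descent procedure of CD-MCBoost applies to them. For finite $\mathcal H$, the risk is smooth and strongly convex on a finite-dimensional function space. Greedy coordinate descent with line search therefore reaches accuracy $\Delta$ after finitely many steps. The losses are poorly conditioned, however, and we make no claim about their practical speed or sample complexity.

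## 8. Conclusion

We determined, up to a logarithmic factor and codeword-dependent constants, how the worst-case error of convex boosting under bounded noise depends on margin, codewords and dimension. The codewords affect the exponents in only two ways. Their dimension sets the size of the blocks in which predictor coordinates become useful. Their decision regions determine whether there is a floor of order $\eta^2/\theta$.

It remains open to close the logarithmic gap, to find the sharp dependence of the constants on $M$, and to decide whether a linear decision rule can attain the same rates.

## Appendix A. Predictor dimension

### A.1. Proof of Lemma 1

**Coordinates.** Rename the classes so that class $0$ is adjacent to classes $1,\dots,r$ and the vectors $y^0-y^l$ form a basis. For each $l$, choose $e_l$ of norm at most $1/2$ whose largest scores are exactly those of classes $0$ and $l$. For $\rho>0$, define $b_1,\dots,b_r$ by requiring that $b_j^0-b_j^l$ equal $\rho$ if $j=l$ and $0$ otherwise.

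Fix $\rho\le1$ so small that, for all $l$ and $s\in[-1,1]^r$, the point

$$z_l(s)=e_l+\sum_js_jb_j$$

has norm at most 1, and its scores for classes $0$ and $l$ exceed all others by at least $\rho$. Put $\vartheta=\theta/\rho\le1/6$. Then $z_l(s)$ has margin at least $\theta$ for class $0$ if $s_l\ge\vartheta$, and for class $l$ if $s_l\le-\vartheta$.

**Base points.** We spend half of the noise on uniformly random labels. This amounts to using the losses

$$\tilde L_c=(1-\eta/2)L_c+\frac{\eta}{2M}\sum_jL_j,$$

each of which is coercive. Let $u_l$ minimize $(1-\pi)\tilde L_0+\pi\tilde L_l$. There is then a vector $w_l$ with

$$-\frac{w_l}{1-\pi}\in\partial\tilde L_0(u_l),\qquad\frac{w_l}{\pi}\in\partial\tilde L_l(u_l). \tag{6}$$

Let $t_*=1+\max_{c,l}\tilde L_c(u_l)$ and $T=2N^2t_*$. Let $\Omega$ be a closed ball whose interior contains all the sets $\{\tilde L_c\le t_*+T\}$.

**Separation.** An *atom* is a tuple $(u,z,\nu,g)$ such that

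- $u\in\Omega$, $\|z\|\le1$, and $z$ has margin at least $\theta$ for some class $c$,
- $\nu$ is a distribution on the classes with $\nu_c\ge1-\eta/2$,
- $g\in\sum_j\nu_j\,\partial\tilde L_j(u)$.

Its *moment* is the matrix $g\otimes(u,z,1)$. The atoms form a compact set. Hence the convex hull $\mathcal K$ of their moments and the zero matrix is compact.

Any finitely supported distribution on atoms defines a $(\mathcal Y,\theta,\eta)$ problem. The points are the atoms. The label is drawn from $\nu$ and then, with probability $\eta/2$, replaced by a uniform label. The weak learners are the constant and the coordinates of $u$ and $z$, and $f^*=z$. If the mean moment is zero, then $f=u$ solves (1). Indeed, the risk of any $f'\in span(\mathcal H)^d$ exceeds that of $f$ by at least $E\langle g,f'-f\rangle=0$.

Let *target $l$* be the distribution that gives probabilities $1-\pi$ and $\pi$ to the atoms

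$$\Big(u_l,\ e_l+\vartheta b_l,\ \mathbf 1_0,\ -\frac{w_l}{1-\pi}\Big),\qquad\Big(u_l,\ e_l-\vartheta b_l,\ \mathbf 1_l,\ \frac{w_l}{\pi}\Big),$$

where $\mathbf 1_c$ is the point mass at $c$. Its mean moment is $-Z_l$, with $Z_l=2\vartheta\,w_l\otimes(0,b_l,0)$. Both atoms have the same prediction $u_l$, so every decision rule has error at least $\pi(1-\eta/2)\ge3\pi/4$ on a target.

If $\mathcal K$ contained a convex combination of the $Z_l$, we would obtain a distribution of mean moment zero with at least half its mass on targets. The loss would then force error $3\pi/8$. So $\mathcal K$ is strictly separated from the convex hull of the $Z_l$. Since $0\in\mathcal K$, the separating level can be taken to be 1. This gives matrices $A,V$ and a vector $a$ such that

$$\langle g,Au+Vz+a\rangle\le1\ \text{ for all atoms},\qquad 2\vartheta\langle w_l,Vb_l\rangle>1\ \text{ for all }l. \tag{7}$$

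Set $v_j=Vb_j$ and define $\Phi$ as in the lemma. The vectors $w_l$ will be rescaled at the end.

**Trajectories.** Fix $l$. Write $P=\tilde L_0$, $Q=\tilde L_l$ and $R=(1-\eta/2)P+(\eta/2)Q$. For a measurable control $s:[0,T]\to[-1,1]^r$, solve

$$\dot x=Ax+Vz_l(s(t))+a,\qquad x(0)=u_l .$$

Call the control *positive* if $s_l\ge\vartheta$ throughout. The *negative* control has $s_l=-\vartheta$ and all other entries zero.

For convex $F$, at almost every time, $\frac{d}{dt}F(x)=\langle g,\dot x\rangle$ for all $g\in\partial F(x)$. By (7), as long as $x\in\Omega$, both $P$ and $R$ grow at rate at most 1 under positive controls. The same holds for $Q$ under the negative control. By the choice of $\Omega$, these trajectories remain in its interior up to time $T$.

Let $D(t)=\langle w_l,x(t)-u_l\rangle$. From (6),

$$P(x)-P(u_l)\ge-\frac{D}{1-\pi},\qquad Q(x)-Q(u_l)\ge\frac D\pi . \tag{8}$$

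Therefore

$$D(t)\ge-t\ \text{ under positive controls},\qquad D(t)\le t\ \text{ under the negative control}. \tag{9}$$

By linearity, $D(t)$ is a term independent of the control plus $\sum_j\int_0^t\Phi_{lj}(\tau)s_j(t-\tau)\,d\tau$. We call $\tau$ the lag. Define

$$B_l=2\vartheta\sup_{0<t\le T}\frac1t\int_0^t|\Phi_{ll}| .$$

By (7), $B_l>1$.

**Property 1.** Use the positive control with $s_l=1$ at lags where $\Phi_{ll}<0$, $s_l=\vartheta$ at other lags, and $s_j=-\operatorname{sign}\Phi_{lj}$ at every lag for $j\ne l$. Comparing it with the negative control in (9) gives

$$\int_0^t\Big[(\Phi_{ll})_-+\sum_{j\ne l}|\Phi_{lj}|\Big]\le2t+2\vartheta\int_0^t|\Phi_{ll}|\le3B_lt. \tag{10}$$

Divide the first inequality by $t$ and let $t\to0$. Since $\Phi_{ll}(0)>1/(2\vartheta)$ and $\vartheta\le1/6$,

$$\sum_{j\ne l}|\Phi_{lj}(0)|\le2+2\vartheta\Phi_{ll}(0)<\Phi_{ll}(0).$$

So $\Phi(0)$ is strictly diagonally dominant, and hence nonsingular.

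**Property 2.** From now on, $s_j=0$ for $j\ne l$. Let $t\le t'\le T/2$. The interval $[t',2t']$ contains at least $t'/(2t)$ intervals of length $t$ with disjoint interiors. One of them, written $[t+t'',2t+t'']$, satisfies

$$J:=\int_{t+t''}^{2t+t''}|\Phi_{ll}|\le2t\,m_l(t').$$

Let $I=\{\tau\in[t,2t]:\Phi_{ll}(\tau)>0\}$. Run the system for time $2t$, with $s_l=1$ at lags in $I$ and $s_l=\vartheta$ elsewhere, and call the endpoint $x_1$. Continue with $s_l=\vartheta$ for time $t''$ to reach $x_2$. Let $D_1,D_2$ be the corresponding values of $D$. Compare the first run with the constant control $s_l=\vartheta$, and the whole run with the negative control. By (9) and $2t+t''\le2t'$,

$$D_1\ge-2t+\tfrac12\int_I\Phi_{ll},\qquad D_2\le(1+B_l)(2t+t'')+J\le4B_lt'+J. \tag{11}$$

We have $R(x_1)-R(u_l)\le2t$. Also, by (8),

$$P(x_1)-P(u_l)\ge P(x_2)-P(u_l)-t''\ge-2(D_2)_+-t''.$$

Put $\bar\kappa=2\pi/\eta=K/30\ge 2$. The last two bounds and (8) give

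$$D_1\le\pi[Q(x_1)-Q(u_l)]\le\bar\kappa\,[2t+t''+2(D_2)_+]\le\bar\kappa\,(10B_lt'+2J).$$

By (10) and (11), $t\,m_l(t)\le2D_1+10B_lt$. Hence

$$m_l(t)\le30\bar\kappa B_l\,t'/t+8\bar\kappa\,m_l(t').$$

**Property 3.** The losses are nonnegative. For $t\ge t_*$, this gives

$$D_1\le\pi Q(x_1)\le\bar\kappa R(x_1)\le\bar\kappa(t_*+2t)\le3\bar\kappa t .$$

Hence $m_l(t)\le6\bar\kappa+10B_l$.

**Rescaling.** Replace $w_l$ by $w_l/B_l$. The bounds above now give properties 1–3, and $\Phi(0)$ remains nonsingular. Moreover $\sup_t\frac1t\int_0^t|\Phi_{ll}|=1/(2\vartheta)$. Each of these averages is a convex combination of the values $m_l(2^{-i}t)$, $i\ge1$, which gives property 4. ■

### A.2. Proof of Lemma 2

Let $\varepsilon=2^{-14}$, $\Lambda=720\,r(k+1)N$ and $n=\lfloor\log\log4K\rfloor$, so that $N=3^{n+1}$. Fix $l$ and write $m=m_l$.

**Choice of time scales.** We find times $t_0<\dots<t_k\le N^2t_*/3$ whose levels $\mu_i=m(t_i)$ satisfy $\mu_i\ge\Lambda(4K/\varepsilon)^{k-i}$ and, for $i\ge1$,

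$$\mu_i\le\varepsilon\mu_{i-1},\qquad\max_{t\in[t_i/3,\,3t_i]}m(t)^2\le\varepsilon\,\mu_{i-1}\mu_i. \tag{12}$$

Property 4 and (2) provide $t_0$, and property 3 shows that $t_0<t_*$.

Suppose that $t_{i-1}$ has been found, with $i\le k$, and put $G=\varepsilon\mu_{i-1}\ge4KN$. By continuity and property 3, there is a last time $\tau\le T/2$ with $m(\tau)=G/2$. It satisfies $t_{i-1}<\tau<t_*$, and

$$y(t):=G/m(t)\ge2\quad\text{on }[\tau,T/2].$$

Property 2 gives $m(N\tau)\ge G/(2K)-N\ge G/(4K)$, so $y(N\tau)\le4K$.

Start at $t=N\tau$. Whenever some $t'\in[t/3,3t]$ has $y(t')<\sqrt{y(t)}$, move to $t'$. After $n+1$ moves we would be in $[\tau,N^2\tau]$ with $y<(4K)^{2^{-n-1}}<2$, which is impossible. So the process stops after at most $n$ moves, at a point $t_i\in[3\tau,N^2\tau/3]$.

The stopping condition is the second inequality of (12). The bounds $2\le y(t_i)\le4K$ give the first inequality and $\mu_i\ge\varepsilon\mu_{i-1}/(4K)$. This completes the induction.

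**One diagonal block.** Let $\tau_i,\tau_i'$ be uniform on $[t_i/3,2t_i]$, all independent. Define the symmetric matrix

$$H_{ii'}=E\,\Phi_{ll}(\tau_i+\tau'_{i'}),\qquad 0\le i,i'\le k .$$

For $i'\le i$, the sum $\tau_i+\tau_{i'}'$ lies in $[t_i/3,4t_i]$ and has density at most $3/(5t_i)$.

For $i'=i$, the density is at least $3/(25t_i)$ on $[t_i,2t_i]$. Using $\Phi_{ll}=|\Phi_{ll}|-2(\Phi_{ll})_-$, property 1 and $\mu_i\ge720$,

$$H_{ii}\ge\tfrac3{25}\mu_i-\tfrac{72}5\ge\mu_i/10 .$$

For $i'<i$, cover $[t_i/3,4t_i]$ by the intervals $[t,2t]$ with $t=2^jt_i/3$, $j=0,1,2,3$. Their total length is $5t_i$. By (12),

$$|H_{ii'}|\le3\sqrt{\varepsilon\mu_{i-1}\mu_i}\le3\,\varepsilon^{(i-i')/2}\sqrt{\mu_i\mu_{i'}} .$$

The matrix with entries $H_{ii'}/\sqrt{\mu_i\mu_{i'}}$ thus has diagonal at least $1/10$ and absolute off-diagonal row sums at most $6/127<1/20$. Hence all eigenvalues of $H$ are at least $\Lambda/20$.

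**All blocks together.** Carry out this construction for every $l$, obtaining independent variables $\tau_{l,i}$ and $\tau'_{l,i}$. Define the square matrix of order $r(k+1)$

$$\mathbf H_{(l,i),(j,i')}=E\,\Phi_{lj}(\tau_{l,i}+\tau'_{j,i'})=\Big\langle E\big[e^{\tau_{l,i}A^T}\big]w_l,\ E\big[e^{\tau'_{j,i'}A}\big]v_j\Big\rangle .$$

The second expression shows that its rank is at most $d$.

For $l\ne j$, let $t$ be the larger of the two time scales involved. The sum of the two variables is at most $4t\le T$ and has density at most $1/t$. By property 1, the entry has magnitude at most 12. Therefore

$$x^T\mathbf Hx\ge\big[\Lambda/20-12\,r(k+1)\big]\|x\|^2>0\qquad\text{for }x\ne0 .$$

So $\mathbf H$ is nonsingular, and $d\ge r(k+1)$. ■

### A.3. Proof of Theorem 2

Take $\theta_0=\rho/6$. If $d<r$, the matrix $\Phi(0)$ has rank at most $d$ and is singular. Lemma 1 with $\pi=1/2$ then shows that the loss forces error $3/16$.

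Now let $k=\lfloor d/r\rfloor\ge1$, and set

$$c_0=\frac{2^{-23}\rho}{8640\,r},\qquad\pi=\min\Big\{\tfrac12,\ c_0\eta\,[\theta\log^2(1/\theta)]^{-1/k}\Big\}.$$

If $\pi<\eta$, use a single point whose label is replaced by a uniform label with probability $\eta$. A minimizer exists by coercivity, and every rule has error at least $\eta/2\ge3\pi/8$.

If $\pi\ge\eta$, then $4K\le1/\theta$, and so $N\le3\log^2(1/\theta)$. Using $k+1\le2^k$, the right side of (2) is at most

$$2160\,r\,(2^{23}c_0)^k/\theta\le\rho/(4\theta).$$

If the loss did not force error $3\pi/8$, Lemmas 1 and 2 would give $d\ge r(k+1)$. This contradicts the definition of $k$. ■

## Appendix B. Codewords

### B.1. Proof of Theorem 3

Rename the classes so that the boundary hyperplane of the adjacent classes 1 and 2 meets $V_3$. Choose $e$ whose largest scores are exactly those of classes 1 and 2, and choose $e'\in V_3$ on that hyperplane, both of norm at most $1/2$. Choose $b$ with $b^1-b^2=1$, and consider the points

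$$z(s,t)=e+sb+t(e'-e).$$

There is $\rho\in(0,1/2]$, depending only on $\mathcal Y$, such that for $\theta\le\theta_0:=\rho^2/4$ the following points have norm at most 1 and margin at least $\theta$:

- for class 1, those with $\theta\le s\le\rho$ and $|t|\le\rho$,
- for class 2, those with $-\rho\le s\le-\theta$ and $|t|\le\rho$,
- for class 3, those with $|s|\le\rho$ and $t=1$.

Put $\nu=\min\{\eta/2,\sqrt\theta\}$ and $q=\nu^2\rho(\rho-\theta)/(4\theta)$. Then

$$\frac{\rho^2}{32}\min\{1,\eta^2/\theta\}\le q\le\frac1{16}.$$

Assign joint masses to five points and three labels as follows.

| Point $(s,t)$ | True class | Label 1 | Label 2 | Label 3 |
|---|---|---|---|---|
| $(\theta,-\rho)$ | 1 | 1 | 0 | $\nu$ |
| $(\theta,\rho)$ | 1 | 1 | 0 | 0 |
| $\big(-\theta,-\frac{2\theta}{\rho-\theta}\big)$ | 2 | 0 | $q$ | 0 |
| $(\rho,1)$ | 3 | 0 | $\nu^2\rho/2$ | $\nu\rho/2$ |
| $(2\theta-\rho,1)$ | 3 | 0 | 0 | $\nu\rho/2$ |

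The total mass is at most 3, and the noise rate at each point is at most $\eta/2$. In each label column, the weighted mean of $(s,t)$ is $(\theta,0)$.

Normalize the masses, and replace the label by a uniform one with probability $\eta/2$. With $\mathcal H=\{1,s,t\}$ and $f^*=z(s,t)$, this is a $(\mathcal Y,\theta,\eta)$ problem. Every label has positive probability, and all labels have the same conditional mean of $(s,t)$.

Hence $E[f\mid C]=Ef$ for all $f\in span(\mathcal H)^d$. By Jensen's inequality, the risk of the constant $Ef$ is no larger than that of $f$. By coercivity, some constant therefore solves (1). Labels 1 and 2 each have probability at least $q/4$, so every decision rule applied to a constant has error at least $q/4$. ■

## Appendix C. Loss functions

### C.1. Proof of Lemma 3

**Construction.** Let $\beta\ge1$ bound the Lipschitz constants of the stage losses and their values at $a=0$. Choose $\sigma$ with $\beta\sigma\sqrt r\le\min\{1,\zeta/2\}$, and define

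$$\bar\ell_t(c,S,f_t)=E\,\ell_t(c,S,f_t+\sigma\xi_t).$$

This function is smooth and convex, has bounded first and second derivatives, and satisfies $0\le\bar\ell_t\le\beta(2+\|f_t\|)$.

Let $W_t(S;f_1,\dots,f_{t-1})$ be the probability that $S_t=S$. It is a finite sum of products of Gaussian convolutions of bounded functions. It is therefore smooth, with bounded derivatives.

For $\mu\in(0,1]$, to be chosen below, put $B=\beta^2/\mu^2$ and $\gamma(v)=B(1-e^{-v/B})$. Define

$$G_t(c,f)=\sum_SW_t(S)\,\gamma\big(\bar\ell_t(c,S,f_t)\big)+\mu\|f_t\|^2,\qquad L_c(f)=\sum_{t=1}^k\epsilon^{t-1}G_t(c,f).$$

The gradient and Hessian of the sum over $S$ are bounded in norm by a constant $K_0$ that does not depend on $\epsilon$.

**Convexity.** Since $\gamma'>0$ and $\gamma''\ge-1/B$, the Hessian of $G_t$ in $f_t$ is at least $(2\mu-\mu^2)I\succeq\mu I$. For $v=(v_1,\dots,v_k)$, write $v_{<t}$ for its first $t-1$ blocks. Then

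$$v^T\nabla^2G_t\,v\ge\mu\|v_t\|^2-2K_0\|v_t\|\|v_{<t}\|-K_0\|v_{<t}\|^2\ge\frac\mu2\|v_t\|^2-K_1\|v_{<t}\|^2,$$

where $K_1=K_0+2K_0^2/\mu$. Take $\epsilon\le\min\{1/2,\mu/(8K_1)\}$. Summing over $t$ gives

$$v^T\nabla^2L_c\,v\ge\frac\mu4\sum_t\epsilon^{t-1}\|v_t\|^2 .$$

So $L_c$ is strongly convex. Its Hessian is bounded by a constant $K_2$.

**Approximate stationarity.** Write $\|g\|_2=(E\|g(X)\|^2)^{1/2}$. If $f$ is within $\Delta$ of the infimum risk, the derivative of the risk along any $g$ in the span has magnitude at most $\sqrt{2K_2\Delta}\,\|g\|_2$. Also, $\epsilon^{1-t}\nabla_{f_t}L_c$ differs from $\nabla_{f_t}G_t$ by at most $2\epsilon K_0\le\mu/4$. So, for $\Delta$ small enough and all $g\in span(\mathcal H)^r$,

$$\Big|E\big\langle\gamma'(\bar\ell_t)\nabla\bar\ell_t+2\mu f_t,\ g\big\rangle\Big|\le\mu\|g\|_2, \tag{13}$$

where $\bar\ell_t$ is evaluated at $(C,S_t,f_t(X))$.

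By convexity, $\langle\nabla\bar\ell_t,f_t\rangle\ge-2\beta$. Taking $g=f_t$ in (13) gives $2\mu\|f_t\|_2^2\le2\beta+\mu\|f_t\|_2$, and hence $\|f_t\|_2^2\le2\beta/\mu$.

Next, $0\le1-\gamma'(\bar\ell_t)\le\bar\ell_t/B$. Deleting the factor $\gamma'$ therefore changes the expectation in (13) by at most $\mu^2(2+\|f_t\|_2)\|g\|_2$. Taking $g=f_t$ and $g=f^*$ yields

$$E\langle\nabla\bar\ell_t,f_t\rangle\le O(\sqrt\mu),\qquad|E\langle\nabla\bar\ell_t,f^*\rangle|\le O(\sqrt\mu),$$

with constants that depend only on $\beta$. Choose $\mu$ so that both bounds are at most $\zeta/2$.

Finally, $\nabla\bar\ell_t$ is the mean of $\nabla\ell_t(C,S_t,a_t)$ over $\xi_t$, which is independent of $(X,C,S_t)$. Replacing $f_t$ by $a_t$ in the first inner product costs at most $\beta\sigma\sqrt r\le\zeta/2$. This proves (5). ■

### C.2. Proof of Theorem 4

If $6M\eta>1$, or $\kappa\eta>1/2$ in the arrangement case, the claimed bound exceeds 1. Otherwise, apply Lemma 3 to the relevant cascade. Given $X$, the variables $S_t$ and $a_t$ are independent of $C$. Since $a_t$ has a density, it almost surely avoids all ties and all kinks of the stage loss.

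**The list cascade.** Choose $\zeta\le\min\{\eta/k,\eta\omega_k\}$. Let $j_t$ be the top class of $a_t$, and let

$$A_t=\{l\in S_t:\delta_l(a_t)<1\}\supseteq S_{t+1}.$$

Each $\delta_l$ is positively homogeneous. Writing $\delta_l$ for $\delta_l(a_t)$, we get

$$\langle\nabla\ell_t,a_t\rangle=\omega_t(C,S_t)\,\delta_C-\lambda_t\sum_{l\in A_t}\delta_l\ \ge\ 1\{C\in S_t\}\min(\delta_C,1)-3\kappa\eta\sum_{l\in S_t}\min(\delta_l,1).$$

Here $\min(\delta_l,1)$ is the conditional probability that $l$ is discarded. By (5),

$$P(C\in S_t\setminus S_{t+1})\le3\kappa\eta\,E|S_t\setminus S_{t+1}|+\zeta .$$

Summing over $t<k$,

$$P(C\notin S_k)\le3M\kappa\eta+\eta. \tag{14}$$

Let $\Gamma_l=\delta_l(f^*(X))$. This is zero for $l=F^*(X)$ and lies in $[\theta,1]$ otherwise. The derivative of $\delta_l$ at $a_t$ along $f^*$ is $\Gamma_l-\Gamma_{j_t}$. Since $\lambda_t|A_t|\le\omega_t(C,S_t)/2$, the second condition in (5) gives

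$$\tfrac12E\big[\omega_t(C,S_t)\Gamma_{j_t}\big]+\lambda_tE\sum_{l\in A_t}\Gamma_l\le N_t+\zeta,\qquad N_t:=E\big[\omega_t(C,S_t)\Gamma_C\big]. \tag{15}$$

We claim that $N_t\le2\eta\omega_t$. This holds for $t=1$, since $N_1\le\eta$ and $\omega_1=1$. If it holds for $t$, then (15) gives

$$E\sum_{l\in S_{t+1}}\Gamma_l\le\frac{3\eta\omega_t}{\lambda_t}=\max\{\omega_t/\kappa,\ 6M\eta\}=\omega_{t+1}.$$

Only corrupted labels contribute to $N_{t+1}$. Hence

$$N_{t+1}\le\eta\Big(E\sum_{l\in S_{t+1}}\Gamma_l+\omega_{t+1}\Big)\le2\eta\omega_{t+1},$$

which proves the claim.

Applying (15) at $t=k$, and using $\kappa^{1-k}/\theta=\kappa$,

$$P\big(C\in S_k,\ j_k\ne F^*(X)\big)\le6\eta\omega_k/\theta\le6\kappa\eta+36M\eta^2/\theta .$$

Add (14) and $P(C\ne F^*(X))\le\eta$. The error is at most $(3M+8)\kappa\eta+36M\eta^2/\theta$, and $3M+8\le7M$.

**The bit cascade.** Write $\alpha_h=\langle n_h,a_t\rangle$. From (3),

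$$\langle\nabla\ell_t,a_t\rangle\ge\sum_{h\in S_t}\min(|\alpha_h|,1)\,\big(1\{\operatorname{sign}\alpha_h\ne\chi_h(C)\}-\kappa\eta\big).$$

Each sign is recorded only once. By (5), the expected number of signs recorded before stage $k$ that disagree with $C$ is at most $p\kappa\eta+k\zeta$.

Let $\Gamma_h=|\langle n_h,f^*(X)\rangle|$. The margin is 1-Lipschitz, so the open ball of radius $\theta$ about $f^*(X)$ lies in one region. No boundary hyperplane meets that ball, and so $\Gamma_h\in[\theta,1]$.

Let $I_h$ indicate that $\chi_h(C)\ne\chi_h(F^*(X))$, and let $O_h$ indicate that $\operatorname{sign}\alpha_h\ne\chi_h(F^*(X))$. The derivative of the $h$-th term of (3) along $f^*$ is

$$\Gamma_h\big[I_h-O_h-\kappa\eta(1-2O_h)1\{|\alpha_h|<1\}\big]\le\Gamma_h\Big[I_h-\max\big\{\tfrac12O_h,\ \kappa\eta\,1\{|\alpha_h|<1\}\big\}\Big],$$

where we used $\kappa\eta\le1/2$.

Put $Q_t=E\sum_{h\in S_t}\Gamma_h$. The terms $\Gamma_hI_h$ contribute at most $\eta Q_t$ in expectation. By (5),

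$$\kappa\eta\,Q_{t+1}\le\eta Q_t+\zeta\quad(t<k),\qquad\frac\theta2\,E\sum_{h\in S_k}O_h\le\eta Q_k+\zeta .$$

Since $Q_1\le p$, we get $\eta Q_k+\zeta\le p\eta\kappa^{1-k}+k\zeta$. The expected number of signs recorded at stage $k$ that disagree with $F^*(X)$ is thus at most $2p\kappa\eta+2k\zeta/\theta$.

If neither kind of disagreement occurs and $C=F^*(X)$, the output is correct. For $\zeta\le\eta\theta/(3k)$, the error is therefore at most $3p\kappa\eta+2\eta\le5p\kappa\eta$. ■
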